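\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\rmP}{\mathrm{P}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfD}{\mathbf{D}}
\newcommand{\bfF}{\mathbf{F}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfK}{\mathbf{K}}
\newcommand{\bfL}{\mathbf{L}}
\newcommand{\bfQ}{\mathbf{Q}}
\newcommand{\bfS}{\mathbf{S}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfZ}{\mathbf{Z}}
\newcommand{\bfDelta}{\boldsymbol{\Delta}}
\newcommand{\Mat}{\mathbf{Mat}}
\newcommand{\Ten}{\mathit{Ten}}
\newcommand{\modes}{\mathop{\mbox{\large\sf X}}\nolimits}
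\DeclareMathOperator{\diag}{diag}

\title{A short proof of the robust error bound for the\\
rank-adaptive dynamical low-rank integrator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the robust error bound for the
rank-adaptive low-rank integrator of Ceruti, Kusch and Lubich. It is assumed
that the vector field is bounded and Lipschitz continuous in the solution
variable, that its normal component is small at the computed approximations,
and that the differential equations in the substeps are solved exactly. One
elementary estimate compares the three substeps and the exact solution with the
same Euler increment. The bound then follows from best approximation in the
augmented space. The error analysis of the projector-splitting integrator, on
which the original proof rests, is not needed. The constants are explicit and
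do not involve singular values. Under the corresponding assumptions, the
argument also proves the error bound for Tucker tensors.

\medskip\noindent
\textbf{Keywords} dynamical low-rank approximation $\cdot$ rank adaptivity
$\cdot$ robust error bound $\cdot$ matrix and tensor differential equations

\smallskip\noindent
\textbf{Mathematics Subject Classification} 65L05 $\cdot$ 65L20 $\cdot$ 65L70
$\cdot$ 15A69
\end{abstract}

\section{Introduction}

In \cite{CKL22}, Ceruti, Kusch and Lubich introduced a rank-adaptive integrator
for dynamical low-rank approximation, now known as the augmented basis-update
and Galerkin (BUG) integrator. Their central result \cite[Theorem~2]{CKL22} is
an error bound, for bounded Lipschitz vector fields with a small normal
component, whose constants are unaffected by small singular values. For the
proof they refer to the analysis of the fixed-rank integrator in \cite{CL22}.
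That analysis takes the accuracy of the new bases from the error analysis of
the projector-splitting integrator in \cite{KLW16}, which in turn uses an
auxiliary solution on the low-rank manifold and the exactness theorem of
\cite{LO14}. A Gronwall estimate for the Galerkin step and Lady Windermere's
fan complete the argument. Here we replace this chain by a direct proof of
about one page. We freeze the matrix argument of the vector field at the
starting value of the step, and observe that each substep computes an
orthogonal projection of the resulting increment, up to $O(h^2)$. The
projections from the two basis updates determine the tangential part of that
increment, which therefore lies within $O(h^2)$ of the augmented space.

The closest earlier arguments concern variants of the integrator. That
suitably augmented bases contain the tangential part of the vector field is the
key relation for the midpoint method of Ceruti, Einkemmer, Kusch \& Lubich
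\cite{CEKL24} and the high-order methods of Hauck, Kusch \& Schotth\"ofer
\cite{HKS26}. Their proofs use higher time derivatives of the solution and
retain the Gronwall estimate and the fan. For explicit Runge--Kutta substeps,
Nobile \& Riffaud \cite{NR25} show that the Galerkin projection is at least as
accurate as the tangent-space projection, and then adapt the analysis of
projected Runge--Kutta methods in \cite{KV19}. Part~(b) of our proof is an
approximate version of their comparison. Appel\"o \& Cheng \cite{AC24} bound
the local error of an implicit scheme whose bases contain the column and row
spaces of the explicit Euler update, for vector fields that are Lipschitz also
in time. Zhang \cite{Z26} analyses BUG steps that use one prescribed increment
in all three substeps, by means of a relaxed exactness estimate and a
comparison matrix of low rank. Estimates like our Lemma~\ref{lem:freeze} serve
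in \cite{CKL24,CKLS24} to compare parallel integrators with the rank-adaptive
one, whose error bound is taken there as known. The ingredients of our proof
are thus familiar. What we contribute is the observation that a single
time-averaged Euler increment, compared with all substeps and with the exact
solution, is enough to prove the theorem of \cite{CKL22} for the original
integrator, without any smoothness in time.

In Section~2 we recall the matrix integrator and state the error bound with
explicit constants.

In Section~3 we prove it. The only result taken from elsewhere is the formula
for the tangent-space projection.

In Section~4 we apply the same argument to the Tucker tensor integrator, for
which \cite{CKL22} asserts the bound and omits the proof.

Boldface capitals denote matrices and italic capitals denote tensors, all with
real entries. The norm $\|\cdot\|$ is the Euclidean norm of the vector of
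entries, and orthogonality refers to the associated inner product.

\section{The rank-adaptive matrix integrator and its error bound}

We consider the differential equation
\begin{equation}\label{ode}
\dot\bfA(t)=\bfF(t,\bfA(t)),\qquad \bfA(0)=\bfA_0,
\end{equation}
with a continuous function $\bfF:[0,T]\times\R^{m\times n}\to\R^{m\times n}$.
A matrix of rank $r$ is written as $\bfY=\bfU\bfS\bfV^\top$, where $\bfU$ and
$\bfV$ have $r$ orthonormal columns and $\bfS$ is invertible. At such a
matrix, the orthogonal projection onto the tangent space of the manifold of
rank-$r$ matrices is \cite[Lemma~4.1]{KL07}
\begin{equation}\label{proj}
\rmP(\bfY)\bfZ=\bfZ\bfV\bfV^\top+\bfU\bfU^\top\bfZ
-\bfU\bfU^\top\bfZ\bfV\bfV^\top .
\end{equation}

\subsection{Formulation of the algorithm}\label{subsec:alg}

Given $\bfY_0=\bfU_0\bfS_0\bfV_0^\top$ and a tolerance $\vartheta\ge0$, the
integrator of \cite{CKL22} advances from $t_0$ to $t_1=t_0+h$ as follows.

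\begin{enumerate}
\item \textbf{K-step and L-step}: On $[t_0,t_1]$, solve
\begin{align*}
\dot\bfK(t)&=\bfF(t,\bfK(t)\bfV_0^\top)\bfV_0, & \bfK(t_0)&=\bfU_0\bfS_0,\\
\dot\bfL(t)&=\bfF(t,\bfU_0\bfL(t)^\top)^\top\bfU_0, & \bfL(t_0)&=\bfV_0\bfS_0^\top.
\end{align*}
Let $\wh\bfU$ and $\wh\bfV$ be orthonormal bases of the ranges of
$(\bfK(t_1),\bfU_0)$ and $(\bfL(t_1),\bfV_0)$.

\item \textbf{S-step}: On $[t_0,t_1]$, solve
\[
\dot{\wh\bfS}(t)=\wh\bfU^\top\bfF(t,\wh\bfU\wh\bfS(t)\wh\bfV^\top)\wh\bfV,
\qquad \wh\bfS(t_0)=\wh\bfU^\top\bfY_0\wh\bfV,
\]
and put $\wh\bfY_1=\wh\bfU\wh\bfS(t_1)\wh\bfV^\top$.

\item \textbf{Truncation}: Let $\bfY_1=\bfU_1\bfS_1\bfV_1^\top$ be the
truncated singular value decomposition of $\wh\bfY_1$ of smallest rank with
$\|\bfY_1-\wh\bfY_1\|\le\vartheta$.
\end{enumerate}

Repeating the step gives approximations $\bfY_k$, of varying rank $r_k$, at the
times $t_k=kh$.

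\subsection{Robust error bound}

\begin{theorem}[Robust error bound, {\cite[Theorem~2]{CKL22}}]\label{thm:main}
Let $\bfA(t)$ solve \eqref{ode}, and let $\bfY_k$ be computed by the algorithm
of Section~\ref{subsec:alg} with any stepsize $h>0$. Suppose that
\begin{enumerate}
\item for all $\bfY,\bfZ\in\R^{m\times n}$ and $0\le t\le T$,
\[
\|\bfF(t,\bfY)-\bfF(t,\bfZ)\|\le L\|\bfY-\bfZ\|,\qquad \|\bfF(t,\bfY)\|\le B;
\]
\item whenever $t_k\le t\le t_{k+1}\le T$,
\[
\|\bfF(t,\bfY_k)-\rmP(\bfY_k)\bfF(t,\bfY_k)\|\le\eps;
\]
\item $\|\bfY_0-\bfA_0\|\le\delta$.
\end{enumerate}
Then, for $t_k\le T$,
\begin{equation}\label{bound}
\|\bfY_k-\bfA(t_k)\|\le
e^{Lt_k}\bigl(\delta+t_k\,\eps+2LB\,t_k\,h+k\vartheta\bigr).
\end{equation}
\end{theorem}

This gives the bound $c_0\delta+c_1\eps+c_2h+c_3k\vartheta$ of \cite{CKL22}
with
\[
c_0=c_3=e^{LT},\qquad c_1=Te^{LT},\qquad c_2=2LBTe^{LT}.
\]
In \cite{CKL22}, condition~2 is imposed on all matrices of rank $r_k$ in a
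neighbourhood of $\bfA(t_k)$, which is tacitly taken large enough to contain
the numerical solution. We need it at the single matrix $\bfY_k$; see also
Remark~\ref{rem:nbhd}.

\section{Proof of the error bound}

We look at an arbitrary step and label its endpoints $t_0$ and $t_1$. All
comparisons are made with the time-averaged Euler increment $\bfD$, and all
time discretization errors are multiples of $\eta$, where
\[
\bfD=\int_{t_0}^{t_1}\bfF(t,\bfY_0)\,dt,\qquad \eta=\tfrac12LBh^2 .
\]

\subsection{Freezing the vector field}

\begin{lemma}\label{lem:freeze}
Assume condition~1. If $\Pi$ is an orthogonal projection in $\R^{m\times n}$
and $\dot\bfX(t)=\Pi\,\bfF(t,\bfX(t))$ on $[t_0,t_1]$, then
\[
\|\bfX(t_1)-\bfX(t_0)-\Pi\bfD\|\le Lh\,\|\bfX(t_0)-\bfY_0\|+\eta .
\]
\end{lemma}

\begin{proof}
The left-hand side equals
\[
\Bigl\|\Pi\int_{t_0}^{t_1}\bigl(\bfF(t,\bfX(t))-\bfF(t,\bfY_0)\bigr)\,dt\Bigr\|
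\le L\int_{t_0}^{t_1}\|\bfX(t)-\bfY_0\|\,dt ,
\]
and $\|\dot\bfX\|\le B$ gives
$\|\bfX(t)-\bfY_0\|\le\|\bfX(t_0)-\bfY_0\|+B(t-t_0)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{subsec:proof}

Let $\calG$ be the linear space of matrices with columns in the range of
$\wh\bfU$ and rows in the range of $\wh\bfV$. It contains $\bfY_0$.

\medskip
(a) \emph{The substeps.} The functions $\bfK(t)\bfV_0^\top$,
$\bfU_0\bfL(t)^\top$ and $\wh\bfU\wh\bfS(t)\wh\bfV^\top$ all start at $\bfY_0$.
They solve $\dot\bfX=\Pi\,\bfF(t,\bfX)$ with the respective orthogonal
projections
\[
\Pi_K\bfZ=\bfZ\bfV_0\bfV_0^\top,\qquad
\Pi_L\bfZ=\bfU_0\bfU_0^\top\bfZ,\qquad
\Pi_S\bfZ=\wh\bfU\wh\bfU^\top\bfZ\wh\bfV\wh\bfV^\top ,
\]
of which the last projects onto $\calG$. By Lemma~\ref{lem:freeze}, their
increments $\bfDelta_K,\bfDelta_L,\bfDelta_S$ over the step satisfy
\begin{equation}\label{substeps}
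\|\bfDelta_j-\Pi_j\bfD\|\le\eta,\qquad j=K,L,S .
\end{equation}

\medskip
(b) \emph{Best approximation.} By the choice of $\wh\bfU$ and $\wh\bfV$, the
space $\calG$ contains
$\bfDelta_K=\bfK(t_1)\bfV_0^\top-\bfY_0$ and
$\bfDelta_L=\bfU_0\bfL(t_1)^\top-\bfY_0$, and hence also
\[
\bfW=\bfDelta_K+\bfDelta_L-\bfU_0\bfU_0^\top\bfD\bfV_0\bfV_0^\top .
\]
From \eqref{proj} and \eqref{substeps} we have
$\|\rmP(\bfY_0)\bfD-\bfW\|\le2\eta$, and integrating condition~2 gives
$\|\bfD-\rmP(\bfY_0)\bfD\|\le h\eps$. Since $\Pi_S\bfD$ is the element of
$\calG$ nearest to $\bfD$,
\[
\|\bfD-\Pi_S\bfD\|\le\|\bfD-\bfW\|\le h\eps+2\eta .
\]
With \eqref{substeps} for $\bfDelta_S=\wh\bfY_1-\bfY_0$ and the truncation
bound, this yields
\begin{equation}\label{numerical}
\|\bfY_1-\bfY_0-\bfD\|\le h\eps+3\eta+\vartheta .
\end{equation}

\medskip
(c) \emph{The error recursion.} Let $e_k=\|\bfY_k-\bfA(t_k)\|$.
Lemma~\ref{lem:freeze} with the identity for $\Pi$ gives
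\[
\|\bfA(t_1)-\bfA(t_0)-\bfD\|\le Lh\,e_0+\eta .
\]
Together with \eqref{numerical}, and since the step was arbitrary, we obtain
\begin{equation}\label{recursion}
e_{k+1}\le(1+Lh)\,e_k+h\eps+2LBh^2+\vartheta .
\end{equation}
Hence $e_k\le(1+Lh)^k\bigl(\delta+k(h\eps+2LBh^2+\vartheta)\bigr)$, and
$(1+Lh)^k\le e^{Lt_k}$ gives \eqref{bound}. \qed

\subsection{Remarks on the assumptions}

\begin{remark}[The neighbourhood in condition 2]\label{rem:nbhd}
Suppose that, in place of condition~2, the normal component is at most $\eps$
for $t_k\le t\le t_{k+1}$ at all matrices of rank $r_k$ within distance $\rho$
of $\bfA(t_k)$. If the right-hand side of \eqref{bound} stays below $\rho$ for
$t_k\le T$, then \eqref{bound} holds by induction. Indeed, the bound up to
index $k$ places $\bfY_k$ in the neighbourhood, which is all that the next
instance of \eqref{recursion} requires.

Some requirement on the size of the neighbourhood is unavoidable. For
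$\bfF\equiv\diag(0,1)$, $\bfA_0=\diag(1,\delta)$ with $\delta>0$,
$\bfY_0=\diag(1,0)$ and $\vartheta<1$, the iterates never move and the error is
$\delta+t_k$. Yet small neighbourhoods of $\bfA(t_k)$ contain no matrix of rank
one, so that a condition on them would hold with $\eps=0$.
\end{remark}

\begin{remark}[Inexact substeps]
Let each of the three differential equations be solved with an error of at most
$\tau$ at $t_1$, and let $\wh\bfU,\wh\bfV$ be built from the computed values.
Then \eqref{substeps} holds for the computed increments with $\eta+\tau$ in
place of $\eta$, and the rest of the proof is unchanged. This gives
\eqref{bound} with $\vartheta+3\tau$ in place of $\vartheta$.
\end{remark}

\begin{remark}[The role of the augmentation]
Part~(b) needs both the old and the new bases in $\calG$, and so the proof does
not extend to the fixed-rank integrator of \cite{CL22}. In fact, condition~2 at
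the starting value alone cannot give \eqref{recursion} at fixed rank. For
$\bfF\equiv\bigl(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\bigr)$ and
$\bfY_0=\bfA_0=\diag(h,0)$, we can take $L=\eps=\delta=0$ in the first step,
while $\bfA(h)$ has distance $\frac12(\sqrt5-1)h$ from the matrices of rank one.
\end{remark}

\section{The rank-adaptive Tucker tensor integrator}

Now let $\dot A(t)=F(t,A(t))$, $A(0)=A_0$, be a differential equation in
$\R^{n_1\times\dots\times n_d}$ with continuous $F$. We write $\Mat_i$ for the
matricization in mode $i$ and $\Ten_i$ for its inverse. Consider a Tucker
tensor $Y^0=C^0\modes_{i=1}^d\bfU_i^0$, where the $\bfU_i^0$ have orthonormal
columns and the core $C^0$ has full multilinear rank. A QR decomposition
$\Mat_i(C^0)^\top=\bfQ_i\bfS_i^{0,\top}$ yields
\begin{equation}\label{Vi}
\Mat_i(Y^0)=\bfU_i^0\bfS_i^0\bfV_i^{0,\top}
\qquad\text{with}\qquad
\bfV_i^0=\Bigl(\bigotimes_{j\ne i}\bfU_j^0\Bigr)\bfQ_i .
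\end{equation}
The orthogonal projection onto the tangent space at $Y^0$ of the manifold of
tensors of the same multilinear rank is \cite{KL10}
\begin{equation}\label{proj-ten}
\rmP(Y^0)Z=Z\modes_{i=1}^d\bfU_i^0\bfU_i^{0,\top}
+\sum_{i=1}^d\Ten_i\Bigl((\bfI-\bfU_i^0\bfU_i^{0,\top})\,\Mat_i(Z)\,
\bfV_i^0\bfV_i^{0,\top}\Bigr).
\end{equation}

\subsection{Formulation of the algorithm}\label{subsec:alg-ten}

A step of the Tucker integrator in \cite[Section~4]{CKL22} has the following
three parts.

\begin{enumerate}
\item For $i=1,\dots,d$, solve on $[t_0,t_1]$
\[
\dot\bfK_i(t)=\Mat_i\Bigl(F\bigl(t,\Ten_i(\bfK_i(t)\bfV_i^{0,\top})\bigr)\Bigr)\bfV_i^0,
\qquad \bfK_i(t_0)=\bfU_i^0\bfS_i^0,
\]
and let $\wh\bfU_i$ be an orthonormal basis of the range of
$(\bfK_i(t_1),\bfU_i^0)$.

\item Solve on $[t_0,t_1]$
\[
\dot{\wh C}(t)=F\bigl(t,\wh C(t)\modes_{i=1}^d\wh\bfU_i\bigr)\modes_{i=1}^d\wh\bfU_i^\top,
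\qquad \wh C(t_0)=Y^0\modes_{i=1}^d\wh\bfU_i^\top,
\]
and put $\wh Y^1=\wh C(t_1)\modes_{i=1}^d\wh\bfU_i$.

\item Truncate the $d$ matricizations one after another, each with tolerance
$\vartheta/d$. The result $Y^1$ satisfies $\|Y^1-\wh Y^1\|\le\vartheta$. It is
passed to the next step in a Tucker representation whose core has full
multilinear rank.
\end{enumerate}

\subsection{Robust error bound}

\begin{theorem}[Robust error bound for Tucker tensors]\label{thm:tucker}
Let $Y^k$ be computed by the algorithm of Section~\ref{subsec:alg-ten}. Suppose
that conditions~1--3 of Theorem~\ref{thm:main} hold for $F$, $Y^k$ and $A_0$,
with the projection \eqref{proj-ten}. Then, for $t_k\le T$,
\[
\|Y^k-A(t_k)\|\le
e^{Lt_k}\Bigl(\delta+t_k\,\eps+\tfrac{d+2}{2}\,LB\,t_k\,h+k\vartheta\Bigr).
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:freeze} and its proof hold verbatim for tensors, with
$D=\int_{t_0}^{t_1}F(t,Y^0)\,dt$. Let $\calG$ be the space of tensors
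$C\modes_{i=1}^d\wh\bfU_i$ with arbitrary core $C$, and let $\Pi_S$ be the
orthogonal projection onto it. By \eqref{Vi},
\begin{equation}\label{member}
\Ten_i(\bfK\bfV_i^{0,\top})
=\Ten_i(\bfQ_i^\top)\times_i\bfK\;\modes_{j\ne i}\bfU_j^0\in\calG
\qquad\text{if }\operatorname{range}\bfK\subset\operatorname{range}\wh\bfU_i .
\end{equation}

The function $\Ten_i(\bfK_i(t)\bfV_i^{0,\top})$ starts at $Y^0$ and solves
$\dot X=\Pi_iF(t,X)$ with the orthogonal projection
$\Pi_iZ=\Ten_i(\Mat_i(Z)\bfV_i^0\bfV_i^{0,\top})$. Its increment $\Delta_i$
satisfies $\|\Delta_i-\Pi_iD\|\le\eta$ by the lemma, and $\Delta_i\in\calG$ by
\eqref{member}. Since $Y^0\in\calG$, the lemma also gives
$\|\wh Y^1-Y^0-\Pi_SD\|\le\eta$.

By \eqref{proj-ten} and \eqref{member}, the tensor
$R=\rmP(Y^0)D-\sum_i\Pi_iD$ lies in $\calG$, and so does $W=R+\sum_i\Delta_i$.
Therefore
\[
\|D-\Pi_SD\|\le\|D-W\|
\le\|D-\rmP(Y^0)D\|+\sum_{i=1}^d\|\Pi_iD-\Delta_i\|\le h\eps+d\eta .
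\]
It follows that $\|Y^1-Y^0-D\|\le h\eps+(d+1)\eta+\vartheta$. Part~(c) of
Section~\ref{subsec:proof} now gives \eqref{recursion} with $(d+2)\eta$ in
place of $2LBh^2$, and hence the stated bound.
\end{proof}

\end{document}
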